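\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}

\title{\textbf{Mixtures of three products in every format}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Seigal and Mont\'ufar described the mixtures of three product distributions on three binary variables by inequalities, and identified this model with the closure of a restricted Boltzmann machine. We give a semi-algebraic description of the mixture model for any number of variables with any numbers of states, without assuming genericity or strict positivity. For binary variables, we show that their identity is the only non-trivial one between a mixture model and a restricted Boltzmann machine. We also prove that three hidden units do not suffice to approximate every distribution on four binary variables.
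\end{abstract}

\section{Introduction}

A graphical model with hidden variables is specified by a parametrization, from which it is hard to tell whether a given distribution belongs to the model. Polynomial equations and inequalities in the probabilities answer that question directly. We look for them in two families of models, on $n$ observed variables with $\dd=(d_1,\ldots,d_n)$ states. A distribution is a non-negative tensor of format $d_1\times\cdots\times d_n$ with entry sum one.
\begin{enumerate}
\item The \emph{mixture model} $\Mcal_{\dd,k}$ consists of the distributions of non-negative rank at most $k$, that is, sums of at most $k$ non-negative rank one tensors.
\item The \emph{restricted Boltzmann machine} $\RBM_{\dd,m}$, with $m\geq1$ binary hidden units, consists of the distributions that are entrywise products of $m$ tensors of non-negative rank at most two.
\end{enumerate}
When all observed variables are binary we write $\Mcal_{n,k}$ and $\RBM_{n,m}$.

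Mixtures with two components are understood in all formats. A \emph{flattening} of a tensor is the matrix obtained by splitting its indices into two groups, and the \emph{flattening rank} is the largest rank of a flattening. A tensor $p$ is \emph{supermodular} if the states of each variable can be ordered so that $p_xp_y\leq p_{x\wedge y}\,p_{x\vee y}$ for all $x,y$. Put
\[
\Scal=\{p\geq 0 : p \text{ is supermodular and has flattening rank at most two}\}.
\]
Allman, Rhodes, Sturmfels and Zwiernik proved that, for $n\geq3$, this is the set of tensors of non-negative rank at most two \cite[Theorem 1.1]{ARSZ}. They used the formats $3\times3\times2$ and $2\times2\times2\times2$ as case studies of the difficulties that arise with three components.

For three components, Kubjas, Robeva and Sturmfels described the case of matrices \cite{KRS}. Seigal and Mont\'ufar \cite{SM} proved that
\begin{equation}\label{eq:SM}
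\Mcal_{3,3}=\overline{\RBM_{3,2}},
\end{equation}
and that a distribution lies in this set exactly when two parallel slices have determinants with non-negative product. It is not enough to impose this condition on the subtensors of a larger tensor and to bound the flattening rank. For instance, the uniform distribution on $1000,0100,0010,0001$ passes both tests and has non-negative rank four.

Our main result describes $\Mcal_{\dd,3}$ in all remaining formats. We begin with a reduction used in \cite{ARSZ}. If the slices of $p\geq0$ along an index span a space of dimension at most two, then one or two independent slices generate the others with non-negative coefficients. Deleting the others preserves the non-negative rank, as does dropping an index with one state. We call $p$ \emph{reduced} if neither step changes it. Flattening rank at most three is necessary for membership in $\Mcal_{\dd,3}$, so the following theorem covers everything that is left by \cite{ARSZ,KRS,SM}. The auxiliary objects in it are given by closed formulas in Section~\ref{sec:description}.

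\begin{theorem}\label{thm:main}
Let $p\notin\Scal$ be a reduced non-negative tensor with $n\geq3$ indices and flattening rank at most three, whose format is not $2\times2\times2$. Then $p$ has non-negative rank three if and only if the condition for its format holds.
\begin{enumerate}
\item[(a)] \emph{Format $2\times2\times2\times2$.} Either one of the six $4\times2\times2$ tensors obtained by merging two indices lies in $\Scal$, or one of the eight tensors $T_{i,a}$ in \eqref{eq:T} is defined and satisfies
\[ T_{i,a}\geq0,\qquad p-T_{i,a}\in\Scal. \]
\item[(b)] \emph{Format $2\times2\times d$ with $d\geq3$, up to order.} The finite list $\Wcal$ of Section~\ref{sec:conic} contains non-negative matrices $u_1,u_2,u_3$ such that the $2\times2$ slices $P_1,\ldots,P_d$ satisfy the determinantal inequalities
\[ [u_1,u_2,u_3]>0,\quad [P_z,u_2,u_3]\geq0,\quad [u_1,P_z,u_3]\geq0,\quad [u_1,u_2,P_z]\geq0. \]
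\item[(c)] \emph{All other formats.} The tensor has a pivot, as defined in Section~\ref{sec:large}, and for one pivot (equivalently, for every pivot) one of the following holds:
\begin{itemize}
\item the discriminant of the $3\times3$ matrix $N$ is non-zero, $NN_b=N_bN$ for all $b$, and
\[
\begin{pmatrix}
p^{(0)}_x&p^{(1)}_x&p^{(2)}_x\\
p^{(1)}_x&p^{(2)}_x&p^{(3)}_x\\
p^{(2)}_x&p^{(3)}_x&p^{(4)}_x
\end{pmatrix}
\text{ is positive semidefinite for every joint state } x;
\]
\item the discriminant is zero, the tensor $T_*$ in \eqref{eq:Tstar} is defined, non-negative and of rank one, and $p-T_*\in\Scal$.
\end{itemize}
\end{enumerate}
\end{theorem}

In particular, we obtain $\Mcal_{n,3}$ for every $n$, including its points on the boundary of the simplex. Parts (a) and (b) concern formats in which a general tensor of rank three has infinitely many decompositions; see \cite{BBS} for the classification of such tensors over the complex numbers. We show that if some decomposition is non-negative, then so is one from an explicit finite set of candidates. This strategy was used for matrices in \cite{MSS,KRS}. Part (c) builds on the eigenvalue method of latent structure analysis \cite{And}. It also uses the idea of Allman, Rhodes and Taylor \cite{ART} of detecting signs by quadratic forms, which they applied to non-singular parameters. What is new in (c) is that no parameters are excluded.

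We then ask how far the identity \eqref{eq:SM} extends.

\begin{theorem}\label{thm:equal}
\begin{enumerate}
\item[(a)] We have $\overline{\RBM_{n,m}}=\Mcal_{n,k}$ if and only if both sets are the whole simplex, or $(m,k)=(1,2)$, or $(n,m,k)=(3,2,3)$.
\item[(b)] Let $n\geq2$ and all $d_i\geq2$. We have $\overline{\RBM_{\dd,2}}=\Mcal_{\dd,3}$ if and only if $\dd=(2,2,2)$, or $n=2$ and $\min(d_1,d_2)\leq3$.
\end{enumerate}
\end{theorem}

The inequalities of \cite{SM} describe a machine that is full-dimensional and yet does not fill the simplex. On four variables, the first full-dimensional machine is $\RBM_{4,3}$. Counting modes gives no obstruction for this model \cite{MM}, and whether its closure is the simplex $\Delta_{15}$ is a question from \cite{Mon}. The answer is negative.

\begin{theorem}\label{thm:43}
For all sufficiently large $t$, the distribution $p_x\propto\exp(t\,x_1x_2x_3x_4)$ on $\{\pm1\}^4$ is not in $\overline{\RBM_{4,3}}$. Hence universal approximation on four binary variables requires at least four hidden units.
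\end{theorem}

We prove the three theorems in Sections~\ref{sec:description}, \ref{sec:equal} and~\ref{sec:43}, respectively. Section~\ref{sec:outlook} lists some questions that remain.

\section{The semi-algebraic description of $\boldsymbol{\Mcal_{\dd,3}}$}\label{sec:description}

Throughout this section $p$ satisfies the hypotheses of Theorem~\ref{thm:main}. A \emph{decomposition} is an ordered triple of non-negative rank one tensors, the \emph{terms}, with sum $p$. Two terms \emph{agree} in an index if their factors in that index are proportional. Otherwise they \emph{differ} there.

Since $p\notin\Scal$, the terms are non-zero, and any two of them differ in at least two indices. Since $p$ is reduced, the three factors in index $i$ span a space of dimension $\min(d_i,3)$. The terms are bounded by $p$, so the set of decompositions is compact.

\subsection{Four binary variables}

Fix an index $i$ and a state $a\in\{0,1\}$. Let $P$ be the slice $x_i=a$ of $p$ and let $Q$ be the opposite slice. For $j\neq i$, let $P_j$ and $Q_j$ be their $2\times4$ flattenings with rows indexed by $x_j$. Set
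\[
\Pi_j=I-P_j^\top(P_jP_j^\top)^{-1}P_j,\qquad
C=\bigotimes_{j\neq i}\,Q_j\Pi_jQ_j^\top\binom11 .
\]
Thus $\Pi_j$ is the orthogonal projection onto $\ker P_j$. Taking for $j$ the smallest index other than $i$, and flattening $C$ in the same way, we define
\begin{equation}\label{eq:T}
T_{i,a}=\frac{\tr(Q_j\Pi_jQ_j^\top)}{\tr(C_j\Pi_jQ_j^\top)}\;e_{1-a}\otimes C,
\end{equation}
with the unit vector $e_{1-a}$ placed in index $i$. This tensor is undefined if one of the inverses does not exist or the denominator vanishes.

The next lemma is the reason that these eight tensors suffice.

\begin{lemma}\label{lem:slide}
Suppose that $p$ has format $2\times2\times2\times2$ and non-negative rank three, and that no decomposition has two terms agreeing in two indices. Then there are a decomposition and a slice $x_i=a$ such that exactly one term vanishes on the slice, and the other two terms differ in all indices $j\neq i$.
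\end{lemma}

\begin{proof}
\emph{Case 1: in some decomposition, two terms agree in an index.} After relabeling,
\[ p=u\otimes(A+B)+v\otimes Z, \]
where $u,v\in\RR^2_{\geq0}$ are independent and $A,B,Z$ are non-negative of rank one. For every $s$ we also have
\[ p=u\otimes(A+B+sZ)+(v-su)\otimes Z. \]
Call $s\geq0$ admissible if $v-su\geq0$ and $A+B+sZ\in\Scal$. The admissible values form a compact set containing $0$. We pass to a decomposition given by the largest one, and may then assume that no $s>0$ is admissible. By hypothesis, $A$ and $B$ differ in all three of their indices.

If $v_a=0$ for some $a$, then $u_a>0$ and the slice $x_1=a$ is as required. So assume that $v$ is strictly positive. Then $A+B+sZ\notin\Scal$ for all small $s>0$.

Addition of two real rank one $2\times2\times2$ tensors is a local diffeomorphism at $(A,B)$. Indeed, in the bases given by their factors, the two tangent spaces are the complementary coordinate subspaces indexed by the Hamming balls of radius one around $000$ and $111$. For small $s$ we can therefore write $A+B+sZ=A(s)+B(s)$, with real factors that depend continuously on $s$ and are non-negative at $s=0$.

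Along some sequence $s\downarrow0$, one fixed entry of one factor must be negative. Say it is entry $a$ of the factor of $A(s)$ in index $2$. Then $A$ vanishes on the slice $x_2=a$, and $B$ does not. For small $s$ in the sequence, neither $A(s)$ nor $B(s)$ vanishes on this slice, and they differ in indices $3$ and $4$. So the slice of $A(s)+B(s)$ has rank two. It equals the slice of $B+sZ$. Hence $Z$ does not vanish on the slice, and $B$ and $Z$ differ in indices $3$ and $4$. The terms $u\otimes B$ and $v\otimes Z$ also differ in index $1$, so the slice $x_2=a$ is as required.

\emph{Case 2: in every decomposition, any two terms differ in all indices.} At most one term can then vanish on a given slice, so it suffices to find a decomposition in which some factor has a zero entry. Normalize the first factor of the first term to have sum one, and choose a decomposition that minimizes its first entry. Suppose that all three terms are strictly positive.

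Three pairwise independent vectors in $\RR^2$ can be rescaled by non-zero reals to be the values at $t=-1,0,1$ of a map $y+tz$, with $y,z$ independent. Doing this in each index gives
\[
p=\sum_{r=1}^3\mu_r\bigotimes_{i=1}^4(y_i+t_rz_i),\qquad \mu_r\neq0,\quad (t_1,t_2,t_3)=(-1,0,1).
\]
The right side depends on $(\mu,t)$ only through the five sums $\sum_r\mu_rt_r^k$ with $0\leq k\leq4$. Their Jacobian determinant with respect to $(\mu_1,\mu_2,\mu_3,t_2,t_3)$ is $\mu_2\mu_3$ times a non-zero confluent Vandermonde determinant. By the implicit function theorem we can move $t_1$ slightly in either direction while keeping $p$ fixed, and the terms stay positive. The quantity we minimized is a non-constant fractional linear function of $t_1$, so it decreases in one of the two directions. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The second condition is sufficient, because $T_{i,a}$ has rank at most one. For the first, suppose that merging indices $1$ and $2$ gives a tensor in $\Scal$. Then
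\[ p=M\otimes y\otimes z+M'\otimes y'\otimes z' \]
with non-negative vectors and non-negative $2\times2$ matrices $M,M'$. As $p$ is reduced, $y,y'$ and $z,z'$ are bases. In these bases the flattening $\{1,3\}|\{2,4\}$ is block diagonal with blocks $M$ and $M'$, so $\rank M+\rank M'\leq3$. Rank and non-negative rank coincide for non-negative $2\times2$ matrices, so $p$ has a decomposition.

Conversely, let $p$ have non-negative rank three. If two terms of some decomposition agree in two indices, then merging the other two indices gives a tensor in $\Scal$. Otherwise, take the decomposition and slice from Lemma~\ref{lem:slide}. We have
\[ P=A+B,\qquad Q=\alpha A+\beta B+Z, \]
where $A$ and $B$ differ in all three indices and the third term is $e_{1-a}\otimes Z$.

For $j\neq i$, split off the factor in index $j$ by writing $A=a_j\otimes A'$, $B=b_j\otimes B'$ and $Z=z_j\otimes Z'$. Then $P_j$ has rank two, with row space spanned by $A'$ and $B'$. The only rank one $2\times2$ matrices in this span are multiples of $A'$ or $B'$. No two terms agree in two indices, so $Z'$ is not in the span. Regarding $Z'$ as a vector in $\RR^4$, we get
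\[ Q_j\Pi_j=z_j(\Pi_jZ')^\top\neq0. \]
Hence the factor of $C$ in index $j$ is a positive multiple of $z_j$, and $Z=\gamma C$ for some $\gamma>0$. From $Q_j\Pi_j=\gamma C_j\Pi_j$ we see that the quotient in \eqref{eq:T} is defined and equals $\gamma$. So $T_{i,a}$ is the third term, and $p-T_{i,a}\in\Scal$.
\end{proof}

\subsection{Two binary variables and a larger one}\label{sec:conic}

Now let $p$ have format $2\times2\times d$ with $d\geq3$. Its slices $P_z$ span a three-dimensional space
\[ U=\{X\in\RR^{2\times2}:\tr(H^\top X)=0\}, \]
where the entries of $H\neq0$ are signed $3\times3$ minors of a flattening. Let $[X,Y,Z]$ be the $4\times4$ determinant with columns $X,Y,Z,H$. For $u_1,u_2,u_3\in U$, the inequalities in (b) say that the $u_r$ form a positively oriented basis of $U$ whose cone contains every slice.

The list $\Wcal$ consists of rank one matrices in $U$. We specify them up to scale, normalize them to have entry sum one, and discard those with entry sum zero.

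If $\det H=0$, let $x$ and $y$ span the left and right kernels of $H$, and put
\[ \Wcal=\{xe_0^\top,\ xe_1^\top,\ e_0y^\top,\ e_1y^\top\}. \]

If $\det H\neq0$, the rank one matrices in $U$ form a smooth conic $\Gamma=\{xy^\top:x^\top Hy=0\}$ in $\PP(U)$, parametrized by $x\in\PP^1$. For each slice $P_z$ of rank two, put
\begin{equation}\label{eq:sigma}
\sigma_z(X)=P_z\adj(X)P_z=\tr(P_z\adj X)\,P_z-\det(P_z)\,X.
\end{equation}
This linear map preserves $U$ and rank, and its square is multiplication by $\det(P_z)^2$. It therefore acts as an involution of $\Gamma$. By \eqref{eq:sigma}, the line through two distinct points $u,u'\in\Gamma$ contains $P_z$ exactly when $u'=\sigma_z(u)$ in $\PP(U)$. Call a point of $\Gamma$ a \emph{seed} if
\begin{itemize}
\item it has a zero row or a zero column, or
\item it is proportional to a non-zero slice, or
\item it is fixed by a product of two or three maps $\sigma_z$ that is not the identity on $\Gamma$.
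\end{itemize}
There are at most four seeds of the first kind. Each product in the third item has at most two fixed points, the real roots of a quadratic. Let $\Wcal$ consist of the seeds and their images under products of one or two maps $\sigma_z$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By a \emph{triangle} we mean a triple of non-negative rank one matrices of entry sum one whose cone contains all slices. The tensor has a decomposition if and only if a triangle exists. The triangles form a compact set, and each is a basis of $U$. We must show that if there is a triangle, then there is one with vertices in $\Wcal$.

Suppose that $\det H=0$. Every rank one matrix in $U$ has column space $\RR x$ or row space $\RR y$, and three independent ones cannot all be of the same kind. After transposing if necessary, we have $u_1=xv_1^\top$, $u_2=xv_2^\top$ and $u_3=wy^\top$, where all vectors can be taken non-negative. The vector $w$ lies in the cone of $x$ and $e_c$ for some $c\in\{0,1\}$. Then the cone of $xe_0^\top,xe_1^\top,e_cy^\top$ contains $u_1,u_2,u_3$, and these three matrices give the desired triangle.

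Suppose that $\det H\neq0$. The sum $\xi(u)$ of the first row of a normalized matrix is a local coordinate on $\Gamma$. Choose a triangle for which $(\xi(u_1),\xi(u_2),\xi(u_3))$ is lexicographically smallest. Form a multigraph on its vertices, with an edge labeled $z$ between $u_r$ and $u_s$ whenever $P_z$ has rank two and lies on the line through them. We claim that every connected component contains a seed. Each vertex is then at most two edges from a seed, and so lies in $\Wcal$.

Assume that a component has no seed. Its vertices are strictly positive matrices. The product of the involutions along a cycle of length two or three in the component fixes a vertex, so it must be the identity. Take the vertex of smallest index in the component and move it along $\Gamma$ so that $\xi$ decreases slightly. Move the other vertices of the component by applying the involutions along a spanning tree. Since the products around cycles are trivial, every edge relation $u_s=\sigma_z(u_r)$ continues to hold.

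The vertices remain non-negative and independent. Consider the coordinates of a non-zero slice in this basis. Positive coordinates stay positive. If the slice has rank two, a zero coordinate corresponds to an edge, so it stays zero. If the slice has rank one and a zero coordinate, it is proportional to a vertex, because a line meets $\Gamma$ in at most two points. That vertex is a seed and has not moved. We have found a lexicographically smaller triangle, which is a contradiction.
\end{proof}

\subsection{The remaining formats}\label{sec:large}

Choose an index $i$ and split the other indices into two sets $A$ and $B$. Let $F_b$ be the $A|B$ flattening of the slice $x_i=b$, and let $F=\sum_bF_b$. Suppose that a set $R$ of three rows and a set $S$ of three columns give an invertible submatrix $G=F[R,S]$. Put
\[ N_b=F_b[R,S]\,G^{-1},\qquad L=F[\,\cdot\,,S]\,G^{-1},\qquad K=F[R,\,\cdot\,]. \]
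A \emph{pivot} is such a choice together with a state $a$ for which $N=N_a$ is not a scalar matrix. Given a pivot, let $p^{(k)}$ be the tensor whose slice $x_i=b$ has flattening $LN^kN_bK$. If $N$ has a simple eigenvalue $\theta$ and a double eigenvalue $\mu$, both are rational in the entries of $N$, and we set
\begin{equation}\label{eq:Tstar}
T_*=\frac{p^{(1)}-\mu\,p}{\theta-\mu}.
\end{equation}

\begin{lemma}\label{lem:pivot}
If $p$ has non-negative rank three and its format falls under (c), then $p$ has a pivot.
\end{lemma}

\begin{proof}
Fix a decomposition. For a set of indices, form the product of the factors of each term over that set. Call the set \emph{separating} if these three products are linearly independent. Supersets of separating sets are separating, and an index with $d_j\geq3$ is separating on its own.

In a binary index at most one pair of terms agrees. Label the index by that pair, or by a new label of its own if there is none. Two binary indices with different labels form a separating set. Indeed, given a term $r$, we can match the other two terms with the two indices so that each differs from $r$ in its index. A product of two linear forms then annihilates those terms but not $r$. Moreover, no label occurs on $n-1$ indices, since any two terms differ in at least two indices.

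We claim that there are two disjoint separating sets whose union omits an index. If two indices are non-binary, we take these. If exactly one is, then $n\geq4$, and we take that index and a pair of binary indices with different labels. If all are binary, then $n\geq5$. The graph joining indices with different labels is connected and is not a star, so it has two disjoint edges. This proves the claim.

Let $i$ be an omitted index, and enlarge the two sets to a partition $A|B$ of the other indices. Scale the factors $w_1,w_2,w_3$ in index $i$ to have sum one. Then
\begin{equation}\label{eq:UV}
F_b=U\diag\big(w_1(b),w_2(b),w_3(b)\big)V^\top,\qquad F=UV^\top,
\end{equation}
where $U$ and $V$ each have three independent columns. So $F$ has an invertible submatrix $G=U_RV_S^\top$, and
\begin{equation}\label{eq:Nb}
N_b=U_R\diag\big(w_1(b),w_2(b),w_3(b)\big)U_R^{-1}.
\end{equation}
The $w_r$ are not all equal, so some $N_a$ is not scalar.
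\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Suppose that $p=T_1+T_2+T_3$ is a decomposition. A pivot exists by Lemma~\ref{lem:pivot}. For any pivot we can write \eqref{eq:UV}, and $U_R,V_S$ are invertible because $G$ is. So \eqref{eq:Nb} holds, the $N_b$ commute, and with $\theta_r=w_r(a)$ we have
\begin{equation}\label{eq:powers}
p^{(k)}=\theta_1^kT_1+\theta_2^kT_2+\theta_3^kT_3.
\end{equation}
The matrix in (c) is thus $\sum_r(T_r)_x\,(1,\theta_r,\theta_r^2)^\top(1,\theta_r,\theta_r^2)$, which is positive semidefinite. If the discriminant vanishes, exactly two of the $\theta_r$ coincide, since $N$ is diagonalizable and not scalar. Then $T_*$ is the remaining term. This proves necessity.

The second alternative in (c) is clearly sufficient, so assume the first. Since $p$ has flattening rank at most three, the columns of every $F_b$ lie in the column space of $L$, and the rows lie in the row space of $K$. Restricting to the rows $R$ and columns $S$ shows that $F_b=LN_bK$. That is, $p^{(0)}=p$.

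The matrix $N$ has distinct eigenvalues $\theta_1,\theta_2,\theta_3\in\mathbb{C}$ and commutes with each $N_b$. So there is a matrix $Z$ with $N_b=Z\diag(w_1(b),w_2(b),w_3(b))Z^{-1}$ for all $b$. Let $u_r$ be the columns of $LZ$ and $v_r$ the rows of $Z^{-1}K$. Then \eqref{eq:powers} holds with $T_r=u_r\otimes v_r\otimes w_r$. The $u_r$ are independent, and so are the $v_r$. The $w_r$ are pairwise independent, because they have sum one and distinct entries $w_r(a)=\theta_r$.

Positive semidefiniteness says that
\[ \sum_r(T_r)_x\,f(\theta_r)^2\geq0\quad\text{for every $x$ and every real polynomial $f$ of degree at most two.} \]
If $\theta_1,\theta_2$ were non-real conjugates, then $T_1,T_2$ would be conjugate. We can choose $f$ with $f(\theta_3)=0$ and with $f(\theta_1)$ any complex number, and this would force $T_1=0$, which is false. So the eigenvalues are real, and we take $Z$ real. Choosing $f$ to vanish at two of them gives $T_r\geq0$ for each $r$.

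It remains to show that each $u_r$, as a tensor with indices in $A$, has rank one. The argument for $v_r$ is the same. Split $A=A'\sqcup A''$, regard $u_r$ as a matrix, and let $E_r$ be its column space. Since the $v_r$ are independent, the flattening $A'\cup\{i\}\,|\,A''\cup B$ of $p$ has column space
\[ E_1\otimes w_1+E_2\otimes w_2+E_3\otimes w_3. \]
This space has dimension at most three, and any two of the summands meet in zero. Suppose that $\dim E_1\geq2$. Then the dimensions are $2,1,1$, and the third summand lies in the sum of the first two. Applying a linear form that annihilates $w_1$ but not $w_3$ gives $E_3\subseteq E_2$. So $u_2$ and $u_3$ are rank one matrices with the same column space. Exchanging $A'$ and $A''$ shows that they also have the same row space, which contradicts their independence. Hence all flattenings of each $u_r$ have rank one, and $T_1,T_2,T_3$ is a decomposition.
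\end{proof}

The conditions in Theorem~\ref{thm:main} are finite Boolean combinations of polynomial equations and inequalities in $p$. The reduction and the choice of pivot are governed by minors, and positive semidefiniteness by principal minors. Denominators can be cleared by even powers. Square roots occur only in (b), and the sign of $\alpha+\beta\sqrt D$ is determined by the signs of $\alpha$, $\beta$ and $\alpha^2-\beta^2D$.

\section{Equality of restricted Boltzmann machines and mixtures}\label{sec:equal}

Distributions with strictly positive parameters are dense in $\RBM_{n,m}$. They are the distributions of the form
\[ e^{\ell_0(x)}\prod_{j=1}^m\big(1+e^{\ell_j(x)}\big) \]
with affine functions $\ell_j$. In particular $\dim\RBM_{n,m}\leq(m+1)(n+1)-1$. Write $[u]_+=\max(u,0)$, and let $\Fcal_{n,m}$ be the set of functions $\ell_0+\sum_{j=1}^m[\ell_j]_+$ on the cube. This is the tropical model of \cite{CMS}, with additive constants allowed. Using $|\ell_j|$ in place of $[\ell_j]_+$ gives the same set. We have
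\begin{equation}\label{eq:softplus}
0\leq\log(1+e^u)-[u]_+\leq\log2.
\end{equation}
Scaling all $\ell_j$ by $t\to\infty$ shows that, for each $f\in\Fcal_{n,m}$, some distribution in $\overline{\RBM_{n,m}}$ has support equal to the set of maximizers of $f$.

The support of a rank one binary tensor is a subcube. So a distribution whose support consists of $r$ strings of equal parity has non-negative rank $r$. The next lemma produces such supports. Parity is known to be representable with polynomially many hidden units \cite{MCPZ}, and eight modes for $\RBM_{4,3}$ appear in \cite{MM}. We need explicit counts for all $n$.

\begin{lemma}\label{lem:parity}
Let $n\geq3$ and $m\geq3$, with $(m+1)(n+1)\geq2^n$. Then $\overline{\RBM_{n,m}}$ contains a distribution of non-negative rank $2^{n-1}$.
\end{lemma}

\begin{proof}
We find a function in $\Fcal_{n,m}$ whose maximizers form a parity class. For $n=4$, take the function
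\[ |x_1+x_2-x_3-x_4|+|x_1-x_2+x_3-x_4|+|x_1-x_2-x_3+x_4| \]
on $\{\pm1\}^4$. It equals $6$ on one parity class and is at most $4$ on the other.

For other $n$, let $s=\sum_ix_i$ on $\{0,1\}^n$, and consider
\[ f=\frac s2-\binom s2+2\sum_{k=1}^{\lfloor(n-1)/2\rfloor}[s-2k]_+. \]
Its increment from $s$ to $s+1$ is $\frac12-s+2\lfloor s/2\rfloor$, so $f$ equals $0$ for even $s$ and $\frac12$ for odd $s$. The identity
\[ -\binom s2=\sum_{j=2}^n\Big(\Big[nx_j-\sum_{i<j}x_i\Big]_+-nx_j\Big) \]
shows that $f\in\Fcal_{n,m}$ whenever $m\geq\frac32(n-1)$. This covers $n=3$. It also covers $n\geq6$, where $2^n/(n+1)-1\geq\frac32(n-1)$.

For $n=5$ the hypothesis gives $m\geq5$, and we save one unit with the identity
\[ -\binom s2+2[s-4]_+=\sum_{j=2}^5\Big(\Big[2x_j-x_1-\frac12\sum_{i\neq1,j}x_i\Big]_+-2x_j\Big). \]
To check it, note that the $j$th summand vanishes when $x_j=0$. When $x_j=1$, the expression in square brackets is negative only at $11111$, where it equals $-\frac12$.
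\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
(a) The listed equalities hold by definition and by \eqref{eq:SM}. Suppose that $\overline{\RBM_{n,m}}=\Mcal_{n,k}$ is not the simplex. Then $n\geq3$. Also $k<2^{n-1}$, because the vertices of the cube can be partitioned into $2^{n-1}$ edges. The models $\Mcal_{n,r}$ increase strictly for $1\leq r\leq2^{n-1}$. Hence $m=1$ forces $k=2$, and $(n,m)=(3,2)$ forces $k=3$.

In the other cases, Lemma~\ref{lem:parity} rules out $(m+1)(n+1)\geq2^n$. So we may assume that $n\geq4$, $m\geq2$ and $(m+1)(n+1)<2^n$. The model $\RBM_{n,2}$ contains the uniform distribution on the four even strings with
\begin{equation}\label{eq:four}
x_1=x_2,\qquad x_3=x_4,\qquad x_i=0\ \text{ for } i>4.
\end{equation}
Each further hidden unit can add a point mass, as in \cite{LB}: for positive $q$, the tensor $q+c\delta_y$ is the entrywise product of $q$ and $1+(c/q_y)\delta_y$, and the statement passes to closures. So $\overline{\RBM_{n,m}}$ contains a distribution whose support is $m+2$ even strings, and $k\geq m+2\geq4$.

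By \cite{CGG}, the $k$th secant variety of $(\PP^1)^n$ has dimension $\min\{k(n+1),2^n\}-1$ unless $(n,k)=(4,3)$. This variety is the Zariski closure of $\Mcal_{n,k}$. Therefore
\[ \dim\Mcal_{n,k}>(m+1)(n+1)-1\geq\dim\overline{\RBM_{n,m}}, \]
which is a contradiction.

(b) The format $2\times2\times2$ is \eqref{eq:SM}. A positive matrix with rows $r_1,r_2,r_3$ is the entrywise product of the matrices with rows $r_1,r_2,r_2$ and $\mathbf1,\mathbf1,r_3/r_2$. So both sets are the simplex when $n=2$ and $\min(d_1,d_2)\leq3$.

For each remaining format we give a tensor of non-negative rank at least four that is a product of two tensors of non-negative rank two. Padding with zeros preserves both properties. For $n\geq4$ we use \eqref{eq:four}. For $n=2$ we use the $4\times4$ identity matrix, which is the $\{1,3\}|\{2,4\}$ flattening of that example. For $n=3$ we use the $2\times2\times3$ tensor with slices
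\[
\begin{pmatrix}s&s\\2t&t\end{pmatrix}*\begin{pmatrix}s&2t\\s&t\end{pmatrix}
=\begin{pmatrix}s^2&2st\\2st&t^2\end{pmatrix},
\qquad (s,t)=(1,0),\ (0,1),\ (1,1),
\]
where $*$ is the entrywise product. These slices span the symmetric matrices. Three non-negative rank one matrices whose cone contains them would be symmetric, hence positive semidefinite. But the third slice has determinant $-3$.
\end{proof}

\section{A distribution outside $\boldsymbol{\overline{\RBM_{4,3}}}$}\label{sec:43}

Let $\chi(x)=x_1x_2x_3x_4$ on $\{\pm1\}^4$. We saw that some function in $\Fcal_{4,3}$ has the same maximizers as $\chi$. We now show that $\chi$ itself is not of this form. The first step, in which distinct modes receive distinct hidden states, follows \cite{MM}.

\begin{lemma}\label{lem:chi}
The function $\chi$ is not in $\Fcal_{4,3}$.
\end{lemma}

\begin{proof}
Suppose that
\begin{equation}\label{eq:chi}
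\chi(x)=b_0+b\cdot x+\sum_{j=1}^3|\ell_j(x)|,\qquad \ell_j(x)=w_j\cdot x+c_j.
\end{equation}
Let $E=\{\chi=1\}$ and $O=\{\chi=-1\}$. Each consists of four mutually orthogonal vectors and their negatives. Write $E=\{\pm a_1,\ldots,\pm a_4\}$.

The right side of \eqref{eq:chi} is the maximum of the eight affine functions $b_0+b\cdot x+\sum_jh_j\ell_j(x)$, for $h\in\{\pm1\}^3$. If one of them attains this maximum at $x\in E$, then it is larger at $x$ than at all neighbours of $x$, so $x$ is its unique maximizer on the cube. Since $|E|=8$, it follows that no $\ell_j$ vanishes at a point of $E$, and that $x\mapsto(\operatorname{sign}\ell_j(x))_j$ is a bijection $E\to\{\pm1\}^3$.

In particular, $\ell_j$ is positive at exactly four points of $E$. As $\ell_j(a_i)+\ell_j(-a_i)=2c_j$ for all $i$, it must take opposite signs on each antipodal pair. Hence
\[ w_j\cdot a_i=s_{ji}v_{ji}\qquad\text{with } s_{ji}=\pm1,\quad v_{ji}>|c_j|. \]
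The bijection also shows that the three vectors $s_j=(s_{ji})_i$ are orthogonal. Therefore so are the vectors $o_j=\frac12\sum_is_{ji}a_i$.

There are sixteen vectors whose inner product with every $a_i$ is $\pm2$: the eight points of $O$, and the eight vectors of length two on the coordinate axes. No vector of the first kind is orthogonal to one of the second, so $o_1,o_2,o_3$ are all of the same kind. If they lie on the axes, then the quadratic polynomial
\[ g(x)=b_0+b\cdot x+\tfrac12\sum_j(o_j\cdot x)\,\ell_j(x) \]
equals $1$ on $E$ and is at most $-1$ on $O$. This is impossible, since $\sum_x\chi(x)g(x)=0$ for every quadratic $g$.

So $O=\{\pm o_0,\pm o_1,\pm o_2,\pm o_3\}$ for a fourth vector $o_0=\frac12\sum_is_{0i}a_i$. After changing the signs of some $a_i$ and some $\ell_j$, we may assume that $s_0=(1,1,1,1)$ and that each $s_j$ begins with $1$. The entrywise product of any two of $s_1,s_2,s_3$ is then the third. For $1\leq j\leq3$ and $0\leq k\leq3$, put
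\[ t_{jk}=w_j\cdot o_k=\tfrac12\sum_is_{ji}s_{ki}v_{ji},\qquad m_{jk}=\max\{|t_{jk}|,|c_j|\}. \]
Note that $m_{jj}=t_{jj}>|c_j|$. Averaging \eqref{eq:chi} over $\pm a_i$, and over $\pm o_k$, gives
\begin{equation}\label{eq:even}
b_0+\sum_jv_{ji}=1,\qquad b_0+\sum_jm_{jk}=-1.
\end{equation}
Let $\{j,k,l\}=\{1,2,3\}$. Sum the first equation over $i$, once without signs and once with the signs $s_{li}$. This yields
\begin{equation}\label{eq:t}
m_{11}+m_{22}+m_{33}=2(1-b_0),\qquad t_{l0}+t_{jk}+t_{kj}=0.
\end{equation}

Next we take differences. The equality $\chi(a_i)=\chi(-a_i)$ gives $b\cdot a_i=-\sum_{r=1}^3s_{ri}c_r$, and hence $b\cdot o_l=-2c_l$. The equality $\chi(o_l)=\chi(-o_l)$ then reads
\[ 2c_l=\sum_{r=1}^3\tfrac12\big(|t_{rl}+c_r|-|t_{rl}-c_r|\big). \]
The summand with $r=l$ equals $c_l$, and each other summand has absolute value at most $|c_r|$. So $|c_l|\leq|c_j|+|c_k|$. Together with the second equation in \eqref{eq:t}, this gives
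\[ m_{l0}\leq m_{jk}+m_{kj}. \]
Finally, add the second equation of \eqref{eq:even} for $k=1,2,3$ and subtract it for $k=0$. Using \eqref{eq:t}, we reach the contradiction
\[ -2=2b_0+2(1-b_0)+\sum_{1\leq j<k\leq3}(m_{jk}+m_{kj})-\sum_{l=1}^3m_{l0}\ \geq\ 2. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:43}]
Fixing the signs of all values $\ell_j(x)$ divides the parameter space of $\Fcal_{4,3}$ into finitely many closed polyhedral cones, on each of which the parametrization is linear. So $\Fcal_{4,3}$ is closed and invariant under positive scaling. By Lemma~\ref{lem:chi}, the distance $\delta$ from $\chi$ to $\Fcal_{4,3}$ in the maximum norm is positive.

The set $\Fcal_{4,3}$ is also invariant under adding constants. For $p\propto e^{t\chi}$ with $t>0$, the function $\log p$ is therefore at distance $t\delta$ from it. By \eqref{eq:softplus} and continuity, the logarithm of any positive distribution in $\overline{\RBM_{4,3}}$ is at distance at most $3\log2$. Hence $p\notin\overline{\RBM_{4,3}}$ once $t\delta>3\log2$.
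\end{proof}

\section{Outlook}\label{sec:outlook}

Together with \cite{ARSZ,KRS,SM}, Theorem~\ref{thm:main} gives an exact membership test for every mixture of three product distributions. We have not tried to make the list of inequalities minimal. Extracting the boundary strata from it would be the next step towards exact maximum likelihood estimation, which has been carried out for three binary variables in \cite{SM,ABE}.

We do not obtain a description of $\RBM_{n,2}$ for $n\geq4$. By Theorem~\ref{thm:equal} this model is not a mixture model, and for $n=4$ its defining equation already has degree $110$ \cite{CTY}. For $\RBM_{4,3}$ there are no equations, but Theorem~\ref{thm:43} shows that there are non-trivial inequalities to be found. Six hidden units suffice for universal approximation on four variables \cite{MR}, so the least sufficient number is four, five or six.

\end{document}
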